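\documentclass[12pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{cnd}[thm]{Condition}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathcal I}
\newcommand{\E}{\mathcal E}
\newcommand{\A}{\mathcal A}
\newcommand{\AImp}{\mathcal A_{\rm Imp}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\e}{\varepsilon}
\newcommand{\wdh}{\widehat}
\newcommand{\wdt}{\widetilde}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}

\title{Overtaking Optimality and Finite-Horizon Regret in the Impulse Control of a Growth Model with Two Revenue Sources}
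\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when the threshold policy that maximizes the long-term average reward in the impulse control model of Helmes, Stockbridge and Zhu is overtaking optimal among all impulse policies. The hypotheses are those of their existence and uniqueness theorem, with a continuous diffusion coefficient. In particular, the state is a one-dimensional diffusion with a non-attracting left boundary $a$, the reward rate is unimodal, and intervening is profitable. In terms of the scale function $S$ and the speed measure $M$, the answer depends only on $\int_a M[a,x]^3\,dS(x)$. If this integral converges, the threshold policy eventually has a strictly larger expected reward than any other given policy. If it diverges, no overtaking optimal policy exists. A truncation of the integral gives, up to additive and multiplicative constants, the shortfall of the threshold policy from the finite-horizon optimum. Finally, the probabilistic cell problem over all policies has a finite value if and only if $\int_a M[a,x]^2\,dS(x)$ converges. The value is then explicit, which answers a question of those authors.
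\end{abstract}

\section{Introduction}\label{sect-intro}

This paper sharpens the optimality theorem for long-term average impulse control in Helmes, Stockbridge and Zhu (2026), referred to below as [HSZ]. There are two reasons for doing so. In applications such as harvesting, a manager wants to know how much a stationary rule forgoes over a long but finite period, and the average criterion ignores every loss of sublinear size. Mathematically, the answer turns out to depend on a feature of the left boundary that the usual boundary classification does not record.

Without interventions, the state is a diffusion on an interval $\I=(a,b)$,
\begin{equation}\label{e:X0}
dX_0(t)=\mu(X_0(t))\,dt+\sigma(X_0(t))\,dW(t),\qquad X_0(0)=x_0\in\I .
\end{equation}
A policy $R=\{(\tau_k,Y_k)\}$ removes the amount $Y_k$ at time $\tau_k$, so that the controlled state satisfies
\begin{equation}\label{e:X}
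X(t)=x_0+\int_0^t\mu(X(s))\,ds+\int_0^t\sigma(X(s))\,dW(s)-\sum_{\tau_k\le t}Y_k .
\end{equation}
With a running reward $\gamma c$, a unit price $p>0$ and a fixed cost $K>0$, the expected reward up to time $T$ is
\[
J_T(R):=\EE\Big[\int_0^T\gamma c(X(t))\,dt+\sum_{\tau_k\le T}(pY_k-K)\Big].
\]

The main theorem of [HSZ] (Propositions 4.5 and 4.8) concerns a policy $R^*$ that lowers the state to a level $w^*$ whenever it reaches a level $y^*$. It states that $R^*$ maximizes $\liminf_{T}J_T(R)/T$ over the policies satisfying a transversality condition; the maximal value is denoted by $F^*$. Two finer criteria are also examined there. A policy $R'$ is \emph{overtaking optimal} in a class if $\limsup_T[J_T(R)-J_T(R')]\le0$ for every $R$ in that class. The \emph{probabilistic cell problem} asks for a rate $\lambda$ for which
\begin{equation}\label{e:cell}
V(x_0):=\sup_R\,\liminf_{T\to\infty}\,[J_T(R)-\lambda T]
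\end{equation}
is finite, and for the value $V$. Both criteria are settled in [HSZ] only within the class of policies with two constant thresholds, and the second only when $a$ is an entrance boundary (Corollary 4.12 and Proposition 4.9). In that class every competitor of $R^*$ already has a smaller average reward. Remark 4.11 of [HSZ] leaves open whether the solution of \eqref{e:cell} persists in the larger class of policies having a stationary distribution.

We treat both criteria over all impulse policies and for both types of left boundary, under the hypotheses of Proposition 4.8 of [HSZ] with $\sigma$ continuous. The results are expressed through the integrals
\begin{equation}\label{e:Mj}
\cM_j:=\int_a^{x_0}M[a,x]^j\,dS(x),\qquad j=1,2,3,
\end{equation}
in which $S$ is the scale function and $M$ the speed measure. The finiteness of each integral implies that of the next, and $\cM_1<\infty$ is Feller's test for an entrance boundary. Theorem \ref{thm-main} shows that \eqref{e:cell} has a finite value exactly when $\cM_2<\infty$, and that an overtaking optimal policy exists exactly when $\cM_3<\infty$. That policy is then $R^*$ and no other. The theorem also gives the order of the \emph{regret} $\sup_RJ_T(R)-J_T(R^*)$, which can be bounded, logarithmic, or any power of $T$ with exponent in $(0,1)$.

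The mechanism can be described informally. When $a$ is natural, the state makes long excursions toward $a$, during which it earns less than $F^*$ per unit time. The part of an excursion that outlasts the horizon costs nothing. With time $t$ remaining, lowering the reset level by $\e$ therefore gains an amount of order $\e\eta(t)$, where $\eta$ measures the tail of the return time, and it costs an amount of order $\e^2$. The best net gain is of order $\eta(t)^2$, and $\int^\infty\eta^2$ converges together with $\cM_3$.

Long-term average impulse control has been studied by Jack and Zervos (2006), Palczewski and Stettner (2017), and Christensen and Sohr (2020), among others; for the related singular problems see Liang et al.\ (2025) and Saarinen (2026). The overtaking criterion goes back to von Weizs\"acker (1965) and Gale (1967). For diffusions with a controlled drift it is studied by Leizarowitz (1988) and by Jasso-Fuentes and Hern\'andez-Lerma (2008); the latter compare stationary policies under an exponential ergodicity hypothesis. For discrete time, see Leizarowitz (1996) and the counterexample of Nowak and Vega-Amaya (1999).

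Several of our tools are borrowed. The pair $(w^*,y^*)$ and the potentials $\xi$, $g$ and $G$ come from [HSZ]. Measuring a policy by its accumulated slack in the optimality equation is standard in dynamic programming. Lemma \ref{lem-ergodic} adapts the classical Tauberian proof of the renewal theorem (Rudin, 1991, Chapter 9), and Lemma \ref{lem-tail} is in the spirit of the estimates for strings in Kac and Krein (1974). When $\eta(t)$ decays like $t^{1-\alpha}$, our test reads $\alpha>3/2$. The same exponent is known to be critical for the remainder in the uncontrolled renewal theorem (Doney, 2019).

Section \ref{sect-form} states the hypotheses and the main theorem. Section \ref{sect-occ} studies the time that a controlled process spends below a level, and Section \ref{sect-rep} uses this to represent $J_T(R)$. The theorem is proved in Section \ref{sect-proof} and illustrated in Section \ref{sect-ex}. Section \ref{sect-concl} contains closing remarks, and three technical proofs are collected in Appendix \ref{appen}.

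We write $\lan f,\nu\ran=\int f\,d\nu$, and $f_1\asymp f_2$ when $f_1/f_2$ lies between two positive constants. The positive constants $c_0$ and $C$ may change from line to line. They may depend on the model and on $x_0$, but not on the horizon or the policy; $C_R$ may also depend on the policy. Functions of time vanish on $(-\infty,0)$, and $(f_1\star f_2)(T):=\int_{[0,T]}f_1(T-t)\,df_2(t)$. This product is commutative and associative on right-continuous functions of locally finite variation. The total variation of $f$, including its jump at $0$, is $\|f\|$, and $f(\Delta)$ is the mass that $df$ gives to an interval $\Delta$.

\section{Formulation}\label{sect-form}

\noindent\textbf{\emph{Dynamics.}} Let $-\infty<a<b\le\infty$. The densities of $S$ and $M$ are
\[
s(x)=\exp\Big\{-\int_{x_0}^x\frac{2\mu(u)}{\sigma^2(u)}\,du\Big\},\qquad m(x)=\frac{2}{\sigma^2(x)s(x)},
\]
and the generator is $Af=\frac12\sigma^2f''+\mu f'=\frac{d}{dM}\frac{df}{dS}$.

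\begin{cnd}\label{cnd-diff}
(a) The functions $\mu$ and $\sigma$ are continuous on $\I$, $\sigma^2>0$, and $\mu$ has limits at both endpoints, with $\mu(a)$ finite.

(b) The point $a$ is non-attracting and $b$ is natural. Moreover, $M[a,x]<\infty$ for $x\in\I$, and $s(x)M[a,x]\to\infty$ as $x\to b$.
\end{cnd}

This is Condition 2.1 of [HSZ] together with the continuity of $\sigma$, which is implicit there when the potentials are treated as $C^2$ functions. If $\cM_1<\infty$, then $a$ is an entrance point and the state space is $\E=[a,b)$. Otherwise $a$ is natural and $\E=\I$. Put $\cR=\{(w,y)\in\E^2:w<y\}$ and $Bf(w,y)=f(y)-f(w)$. Let $H_v=\inf\{t\ge0:X_0(t)\ge v\}$. The time potential
\[
\xi(x):=\int_{x_0}^xM[a,u]\,dS(u)
\]
satisfies $A\xi=1$ and $\EE_w[H_y]=B\xi(w,y)$.

\begin{defn}[Policies]
A \emph{policy} consists of a filtered probability space with a Brownian motion $W$, nondecreasing stopping times $\tau_k\le\infty$ with $\tau_k\to\infty$, $\mathcal F_{\tau_k}$-measurable amounts $Y_k>0$, and an adapted $\E$-valued solution $X$ of \eqref{e:X}. Between interventions $X$ evolves as $X_0$; in particular, it leaves an entrance point at once. The $k$th intervention moves the state from $y_k$ to $w_k=y_k-Y_k$. The set of all policies is $\A$.
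\end{defn}

The admissible class $\AImp\subset\A$ of [HSZ] carries a further requirement when $a$ is natural. Either the number of interventions is bounded, or all $\tau_k$ are finite and
\begin{equation}\label{e:transv}
\lim_{t\to\infty}\limsup_{n\to\infty}t^{-1}\EE[\xi^-(X(t\wedge\beta_n))]=0,
\end{equation}
where $\beta_n$ are the exit times from relatively compact intervals increasing to $\I$. The \emph{$(w,y)$-policy} resets the state to $w$ whenever it reaches, or initially exceeds, $y$.

\medskip
\noindent\textbf{\emph{Reward Structure.}} Let $\gamma>0$, and define $r=\gamma c+p\mu$,
\[
g(x)=\int_{x_0}^x\int_a^vc\,dM\,dS(v),\qquad F(w,y)=\frac{p(y-w)-K+\gamma Bg(w,y)}{B\xi(w,y)} .
\]
The ratio $F(w,y)$ is the long-term average reward of the $(w,y)$-policy. The next condition combines Conditions 2.5, 2.6 and 4.1 of [HSZ].

\begin{cnd}\label{cnd-rew}
(a) The function $c$ is continuous and increasing, with $0\le c(a)<c(b)<\infty$.

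(b) For some $\wdh x\le\wdt x$ in $\I$, the function $r$ increases strictly on $(a,\wdh x)$, is constant on $(\wdh x,\wdt x)$, and decreases strictly on $(\wdt x,b)$.

(c) $\sup_{\cR}F>\gamma\bar c(b)$, where $\bar c(b):=\lim_{x\to b}M[a,x]^{-1}\int_a^xc\,dM$.
\end{cnd}

Conditions \ref{cnd-diff} and \ref{cnd-rew} are in force from now on. Set
\[
h(x):=\frac{\gamma g'(x)+p}{\xi'(x)}=\frac1{M[a,x]}\int_a^xr\,dM .
\]
By Propositions 4.2 and 4.8 of [HSZ], $F$ has a unique maximizer $(w^*,y^*)\in\cR$, and its maximum satisfies $F^*=h(y^*)\le h(w^*)$. Equality holds if $w^*>a$, and $w^*>a$ whenever $a$ is natural. Let $R^*$ be the $(w^*,y^*)$-policy; any policy that follows this rule almost surely is identified with $R^*$. Its invariant law, the normalized expected occupation measure of one cycle, is
\[
\nu^*(dx)=\frac{BS(x\vee w^*,y^*)}{B\xi(w^*,y^*)}\,\one_{\{x<y^*\}}\,dM(x).
\]
Define
\[
G=F^*\xi-\gamma g,\qquad \phi(x)=G(x)-px,\qquad \wdt G(x)=\phi(x\wedge y^*)+px,\qquad \rho=F^*-r .
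\]
Then
\begin{equation}\label{e:phi}
A\phi=\rho,\qquad \phi'(x)=\xi'(x)\,(F^*-h(x))=s(x)\int_a^x\rho\,dM,\qquad \phi(w^*)-\phi(y^*)=K .
\end{equation}
The last equation shows that $\wdt G$ is the modified impulse reward potential of [HSZ].

\begin{lem}\label{lem-phi}
The derivative $\phi'$ is negative on $(w^*,y^*)$ and positive on $(a,w^*)\cup(y^*,b)$. Furthermore, $\phi''(y^*)>0$, and $\rho\ge\rho(y^*)>0$ on $[y^*,b)$. If $w^*>a$, then $\phi''(w^*)<0$ and $\rho(a)>0$.
\end{lem}

\begin{proof}
We have $h'=m\,(r-h)/M[a,\cdot\,]$ and $M[a,x](r-h)(x)=\int_a^xM[a,u]\,dr(u)$. This integral is positive on $(a,\wdt x]$ and strictly decreasing afterwards. By the first-order conditions, it changes sign at a point of $(w^*\vee\wdt x,\,y^*)$. Thus $h'>0$ before that point and $h'<0$ after it. All the assertions now follow from \eqref{e:phi}, $h(y^*)=F^*$ and $h(a+)=r(a)$.
\end{proof}

The regret is governed by the following truncation of $\cM_3$:
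\begin{equation}\label{e:Phi}
\Phi(T):=\int_{\{x\le x_0:\ \xi(x)\ge-T\}}M[a,x]^3\,dS(x)=\int_0^T\big(M\{\xi<-t\}\big)^2\,dt .
\end{equation}
The second form shows that $\Phi$ is Lipschitz and that $\Phi(T)=o(T)$.

\begin{thm}\label{thm-main}
Assume Conditions \ref{cnd-diff} and \ref{cnd-rew} hold, and let $x_0\in\I$.
\begin{itemize}
\item[(i)] There are constants $c_0,C>0$ such that, for all $T\ge0$,
\[
c_0\Phi(T)-C\le\sup_{R\in\AImp}J_T(R)-J_T(R^*)\le\sup_{R\in\A}J_T(R)-J_T(R^*)\le C(1+\Phi(T)).
\]
\item[(ii)] If $\cM_3<\infty$, then every $R\in\A$ other than $R^*$ satisfies
\[
\limsup_{T\to\infty}\,[J_T(R)-J_T(R^*)]<0 .
\]
\item[(iii)] If $\cM_3=\infty$, then for every $R'\in\A$ there is an $R\in\AImp$ with
\[
\limsup_{T\to\infty}\,[J_T(R)-J_T(R')]=\infty .
\]
\item[(iv)] Take the supremum in \eqref{e:cell} over any subclass of $\A$ containing $R^*$. If $\cM_2<\infty$, then for $\lambda=F^*$ it is finite and attained by $R^*$, with
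\[
V(x_0)=\lim_{T\to\infty}[J_T(R^*)-F^*T]=\wdt G(x_0)-\lan\wdt G,\nu^*\ran .
\]
If $\cM_2=\infty$, then $V(x_0)=\infty$ for $\lambda\le F^*$ and $V(x_0)=-\infty$ for $\lambda>F^*$.
\end{itemize}
\end{thm}

Since $\Phi(T)=o(T)$, part (i) contains the long-term average optimality of $R^*$. Part (iv) answers the question in Remark 4.11 of [HSZ], because $\cM_2<\infty$ at every entrance boundary.

\section{Occupation Times Below a Level}\label{sect-occ}

Fix a policy, and let $N(T)$ be the expected number of interventions in $[0,T]$. Because $p\mu\le r$ is bounded above, the local martingale $X(t)+\sum_{\tau_k\le t}Y_k-\int_0^t\mu(X)\,ds$ is bounded below on $[0,T]$, and so it is a supermartingale. Hence $X(T)$, $\sum_{\tau_k\le T}Y_k$ and $\int_0^T|\mu(X)|\,dt$ are integrable, $J_T(R)\in[-\infty,\infty)$ is well defined, and
\begin{equation}\label{e:J-r}
J_T(R)\le px_0-p\,\EE[X(T)]+\EE\int_0^Tr(X)\,dt-KN(T).
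\end{equation}
If $N(T)=\infty$, then $J_t(R)=-\infty$ for all $t\ge T$. Also, $J_T(R)$ does not depend on the interventions after $T$. In proving Theorem \ref{thm-main} we may therefore assume, and do assume, that $N(T)<\infty$ for all $T$. Equality then holds in \eqref{e:J-r} when $X$ stays below some level in $\I$, since the local martingale is dominated on $[0,T]$ by an integrable variable.

Let $v\in\I$, and let $\Lambda_v(T)$ be $s(v)/2$ times the expected semimartingale local time of $X$ at $v$. Call $f$ a \emph{test function} if it is bounded and continuous on $\E$, is $C^2$ on $(a,v]$ and on $[v,b)$, and $Af$ is bounded. The It\^o--Tanaka formula, applied between interventions, gives
\begin{equation}\label{e:dynkin}
\begin{split}
\EE[f(X(T))]=f(x_0)&+\EE\int_0^TAf(X)\,dt+\frac{f'(v+)-f'(v-)}{s(v)}\,\Lambda_v(T)\\
&-\EE\sum_{\tau_k\le T}Bf(w_k,y_k).
\end{split}
\end{equation}
Indeed, localization with one function having a corner at $v$ shows that $\Lambda_v(T)<\infty$, after which all terms are dominated. After a reset to an entrance point, the formula is applied from a slightly later time and one passes to the limit.

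Let $[v_1,v_2]\subset\I$. Choose a nondecreasing $f\in C^2$ whose derivative has compact support in $\I$ and is at least $1$ on $[v_1,v_2]$. Then \eqref{e:dynkin} yields, for every time interval $\Delta$ of length at most $1$,
\begin{equation}\label{e:window}
\EE\sum_{\tau_k\in\Delta}\operatorname{length}\big([w_k,y_k]\cap[v_1,v_2]\big)\le C,
\end{equation}
where $C$ depends on $v_1$ and $v_2$ but not on the policy or on $\Delta$.

Now let $f$ be bounded, continuous, nonnegative and nonincreasing on $\E\cap[a,v]$. Define
\begin{gather*}
Q^v_tf(x)=\EE_x[f(X_0(t));\,t<H_v],\qquad \eta^v_f(t)=\int_a^vf(x)\,\PP_x(H_v>t)\,dM(x),\\
D^v_f(T)=\EE\sum_{\tau_k\le T}\int_0^{T-\tau_k}\big[Q^v_tf(w_k)-Q^v_tf(y_k)\big]\,dt .
\end{gather*}
Two copies of $X_0$ that coalesce when they meet remain ordered, so $Q_t^vf(x)$ is nonincreasing in $x$. Consequently $D^v_f$ is nonnegative and nondecreasing. The function $\eta^v_f$ decreases to $0$.

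The first lemma splits the time below $v$ according to how the state got there: by starting there, by diffusing across $v$, or by an intervention. The second relates $\eta^v_1$ to the coefficients. Both are proved in Appendix \ref{appen}.

\begin{lem}\label{lem-occ}
For every policy and every $f$ as above,
\[
\EE\int_0^Tf(X)\one_{\{X<v\}}\,dt=\int_0^TQ^v_tf(x_0)\,dt+\eta^v_f(0)\Lambda_v(T)-(\eta^v_f\star\Lambda_v)(T)+D^v_f(T).
\]
\end{lem}

\begin{lem}\label{lem-tail}
Let $z\in(a,x_0)$ and $\eta=\eta^z_1$. Then
\[
\int_0^\infty\eta\,dt=\int_a^zM[a,x]^2\,dS(x)\qquad\text{and}\qquad 1+\int_0^T\eta^2\,dt\asymp1+\Phi(T).
\]
\end{lem}

\section{A Representation of the Finite-Horizon Reward}\label{sect-rep}

\subsection{Truncated Potentials and the Loss of a Policy}

Put $\kappa=BS(w^*,y^*)/B\xi(w^*,y^*)$. If $a$ is natural, then $\rho(a)>0$, and we fix $z\in(a,\,x_0\wedge w^*\wedge\wdh x)$ so close to $a$ that
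\begin{equation}\label{e:z}
8\kappa\rho(a)M[a,z]\le\rho(z).
\end{equation}
The function $\rho$ is then positive and decreasing on $(a,z]$. Abbreviate $\Lambda=\Lambda_z$, $\eta=\eta^z_1$, $\eta_\rho=\eta^z_\rho$, $D=D^z_1$ and $D_\rho=D^z_\rho$. We have
\begin{equation}\label{e:compare}
\rho(z)\eta\le\eta_\rho\le\rho(a)\eta,\qquad D_\rho-\rho(z)D=D^z_{\rho-\rho(z)}\ge0 .
\end{equation}
If $a$ is an entrance point, we set $z=a$ and let these five functions be zero.

Fix $\delta>0$ with $w^*+\delta<y^*-\delta$, $y^*+2\delta<b$ and, if $a$ is natural, $z<w^*-\delta$. For $0<\e\le\delta$, let
\[
\cN_\e=\{(w,y)\in\cR:\ |w-w^*|\le\e,\ |y-y^*|\le\e\}.
\]
Choose a nonincreasing $C^1$ function $\zeta$ equal to $1$ on $(a,y^*+\delta]$ and to $0$ on $[y^*+2\delta,b)$. For $f=\phi$, and also for $f=\xi$ and $f=S$ when $a$ is natural, define
\[
\bar f(x)=f(y^*)+\int_{y^*}^{x\vee z}\zeta f'\,du,\qquad q_f=(1-\zeta)Af-\tfrac12\sigma^2\zeta'f' .
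\]
Each $\bar f$ is a test function. It agrees with $f$ on $[z,y^*+\delta]$, and $A\bar f=\one_{(z,b)}Af-q_f$ away from $z$. Lemma \ref{lem-phi} gives $q_\phi\ge c_0(1-\zeta+|\zeta'|)$, and therefore
\begin{equation}\label{e:q}
0\le q_\xi,\,q_S\le C\,(q_\phi\wedge1).
\end{equation}

The \emph{loss} of an intervention is
\begin{equation}\label{e:ell}
\ell(w,y):=K+B\bar\phi(w,y)=\int_{(w,y)\triangle(w^*,y^*)}|\bar\phi'(u)|\,du,
\end{equation}
where $\triangle$ denotes the symmetric difference. The second equality follows from \eqref{e:phi} and the signs in Lemma \ref{lem-phi}. If $(w,y)\notin\cN_\e$, the symmetric difference contains an interval of length $\e$ with an endpoint at $w^*$ or $y^*$. Hence $\ell$ is bounded and nonnegative, and
\begin{equation}\label{e:ell-far}
\inf_{\cR\setminus\cN_\e}\ell>0,\qquad 0<\e\le\delta .
\end{equation}
When $a$ is natural, the signs of $\phi''(w^*)$ and $\phi''(y^*)$ give in addition
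\begin{equation}\label{e:ell-near}
\ell(w,y)\asymp(w-w^*)^2+(y-y^*)^2\quad\text{on }\cN_\delta .
\end{equation}
Define the nondecreasing functions
\begin{align*}
L(T)&=\EE\int_0^Tq_\phi(X)\,dt+\EE\sum_{\tau_k\le T}\ell(w_k,y_k),\\
N_f(T)&=\EE\int_0^Tq_f(X)\,dt+\EE\sum_{\tau_k\le T}B\bar f(w_k,y_k),\qquad f=\xi,S .
\end{align*}
Let $U(x)=\bar\phi(x)+px$, which is continuous and bounded below.

\begin{defn}[Tame Policies]
A policy is \emph{tame} if $X(t)\le y^*+\delta$ for all $t\ge0$, and $|w_k-w^*|\le\delta$ and $y_k\ge y^*-\delta$ for all $k$.
\end{defn}

The policy $R^*$ is tame. Under a tame policy, $D=D_\rho=0$, $q_f(X)=0$, and $U(X)$ is bounded. Moreover, $N(\Delta)\le C$ on intervals of unit length, by \eqref{e:window}.

\begin{lem}\label{lem-three}
For every policy,
\begin{equation}\label{e:J-Lambda}
J_T(R)\le F^*T+U(x_0)-\EE[U(X(T))]+(\eta_\rho\star\Lambda)(T)-L(T)-D_\rho(T),
\end{equation}
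with equality if $R$ is tame. If $a$ is natural, then also
\begin{align}
N_\xi(T)&=T+\bar\xi(x_0)-\EE[\bar\xi(X(T))]+(\eta\star\Lambda)(T)-D(T),\label{e:Nxi}\\
N_S(T)&=\Lambda(T)+\bar S(x_0)-\EE[\bar S(X(T))].\label{e:NS}
\end{align}
\end{lem}

\begin{proof}
When $a$ is natural, apply \eqref{e:dynkin} with $v=z$ to $\bar\phi$, $\bar\xi$ and $\bar S$. The coefficients of $\Lambda(T)$ are $\eta_\rho(0)$, $\eta(0)$ and $1$, respectively. The formula for $\bar S$ is \eqref{e:NS}. In the formula for $\bar\xi$, write $A\bar\xi=1-\one_{(a,z)}-q_\xi$ and use Lemma \ref{lem-occ} with $f=1$, noting that $Q^z_tf(x_0)=0$. This gives \eqref{e:Nxi}. Finally, substitute $r=F^*-A\bar\phi-\rho\one_{(a,z)}-q_\phi$ into \eqref{e:J-r}. The formula for $\bar\phi$ and Lemma \ref{lem-occ} with $f=\rho$ then give \eqref{e:J-Lambda}. At an entrance point the last computation is the same, without the terms involving $z$.
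\end{proof}

By \eqref{e:window}, \eqref{e:q} and \eqref{e:NS}, for every policy,
\begin{equation}\label{e:window2}
N_\xi(\Delta)+N_S(\Delta)+\Lambda(\Delta)\le C\quad\text{whenever $\Delta$ has length at most }1 .
\end{equation}

\begin{lem}\label{lem-tame}
Every tame policy belongs to $\AImp$.
\end{lem}

\begin{proof}
The times $\tau_k$ are strictly increasing, and they are finite because $X_0$ reaches every higher level. Suppose that $a$ is natural, and let $e=(\xi(z)-\xi)^+$. No intervention changes $e(X)$. The It\^o--Tanaka formula, monotone convergence and Lemma \ref{lem-occ} yield
\[
\lim_{n\to\infty}\EE[e(X(t\wedge\beta_n))]=\eta(0)\Lambda(t)-\EE\int_0^t\one_{\{X<z\}}\,ds=(\eta\star\Lambda)(t).
\]
This is $o(t)$ by \eqref{e:window2}, since $\eta(\infty)=0$. As $\xi^-\le e+|\xi(z)|$, \eqref{e:transv} follows.
\end{proof}

\subsection{Elimination of the Local Time}

Suppose that $a$ is natural. Set $\chi=\bar S-\kappa\bar\xi$ and $Z=N_S-\kappa N_\xi$. The choice of $\kappa$ makes $B\chi(w^*,y^*)=0$, so $Z$ registers only departures from $R^*$. Equations \eqref{e:Nxi} and \eqref{e:NS} combine into the renewal-type equation
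\begin{equation}\label{e:renewal}
\Lambda(T)-\kappa(\eta\star\Lambda)(T)=\kappa T-\chi(x_0)+\EE[\chi(X(T))]+Z(T)-\kappa D(T).
\end{equation}
By \eqref{e:z}, $\kappa\|\eta\|=2\kappa M[a,z]\le1/4$. Thus $\Gamma=1+\sum_{n\ge1}\kappa^n\eta^{\star n}$ converges in variation, with $\|\Gamma-1\|\le1/3$ and $\Gamma(\infty)=1$. Define
\[
\omega=\eta_\rho\star\Gamma .
\]
This function does not depend on the policy, and
\begin{equation}\label{e:omega}
\omega-\kappa\,\omega\star\eta=\eta_\rho,\qquad\omega(\infty)=0,\qquad\kappa\|\omega\|\le\tfrac83\kappa\rho(a)M[a,z]\le\tfrac13\rho(z).
\end{equation}
Minkowski's inequality gives
\begin{equation}\label{e:omega-Lj}
\|\omega-\eta_\rho\|_{L^j(0,T)}\le\tfrac13\|\eta_\rho\|_{L^j(0,T)},\qquad j=1,2 .
\end{equation}
Together with \eqref{e:compare} and Lemma \ref{lem-tail}, this shows that
\begin{equation}\label{e:omega-Phi}
1+\int_0^T\omega^2\,dt\asymp1+\Phi(T).
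\end{equation}
Since $\omega^2$ has finite total variation, its upper and lower Riemann sums over $[0,T]$, for any fixed mesh, differ from $\int_0^T\omega^2\,dt$ by an amount bounded in $T$.

If $a$ is an entrance point, we set $\chi=Z=\omega=0$.

\begin{prop}\label{prop-rep}
Let $\Theta(T)=F^*T+U(x_0)+\kappa\int_0^T\omega\,dt-\chi(x_0)\omega(T)$. For every policy,
\begin{equation}\label{e:rep}
\begin{split}
J_T(R)\le\Theta(T)&-\EE[U(X(T))]+\int_{[0,T]}\EE[\chi(X(T-t))]\,d\omega(t)\\
&+(\omega\star Z)(T)-L(T)-c_0D(T),
\end{split}
\end{equation}
with equality if $R$ is tame.
\end{prop}

\begin{proof}
At an entrance point this is \eqref{e:J-Lambda}. Otherwise \eqref{e:omega} gives $\eta_\rho\star\Lambda=\omega\star(\Lambda-\kappa\eta\star\Lambda)$. Insert \eqref{e:renewal} here and substitute the result into \eqref{e:J-Lambda}. Since $D$ is nondecreasing, $\kappa|(\omega\star D)(T)|\le\frac13\rho(z)D(T)$. By \eqref{e:compare}, the terms involving $D$ and $D_\rho$ therefore sum to at most $-\frac23\rho(z)D(T)$. They vanish for tame policies.
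\end{proof}

The term $\omega\star Z$ is what a policy gains by departing from $R^*$, and $L$ is what it pays. The next lemma bounds the gain by the square root of the payment.

\begin{lem}\label{lem-sqrt}
For every policy, $|(\omega\star Z)(T)|\le C\sqrt{(1+\Phi(T))L(T)}$. If $\cM_3<\infty$ and $L(\infty)<\infty$, then $(\omega\star Z)(T)\to0$ as $T\to\infty$.
\end{lem}

\begin{proof}
We may assume that $a$ is natural. We claim that $(B\chi)^2\le C\,\ell\,B\bar S$ on $\cR$. Outside $\cN_\delta$, this follows from \eqref{e:ell-far} and the bounds $|B\chi|\le CB\bar S\le C$. On $\cN_\delta$, it follows from \eqref{e:ell-near}, because there $B\bar S\ge c_0$ and $|B\chi|\le C(|w-w^*|+|y-y^*|)$. Likewise $(q_S-\kappa q_\xi)^2\le Cq_\phi$ by \eqref{e:q}.

The Cauchy--Schwarz inequality and \eqref{e:window2} now show that the variation of $Z$ on an interval $\Delta$ of length at most $1$ is at most $C\sqrt{L(\Delta)}$. With $\Delta_j=[j,j+1)\cap[0,T]$, we obtain
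\[
|(\omega\star Z)(T)|\le C\sum_{0\le j\le T}\ \sup_{t\in\Delta_j}|\omega(T-t)|\,\sqrt{L(\Delta_j)} .
\]
A second use of the Cauchy--Schwarz inequality, with \eqref{e:omega-Phi} and the observation on Riemann sums, proves the first assertion. Under the additional hypotheses, the terms with $j\ge j_0$ contribute at most $C\sqrt{L([j_0,\infty))}$, which is small for large $j_0$. Each of the remaining terms tends to $0$ because $\omega(\infty)=0$.
\end{proof}

Under $R^*$, the functions $L$ and $Z$ are constant on $[0,\infty)$, since only an intervention at time $0$ can contribute to them. Thus $|J_T(R^*)-\Theta(T)|\le C$. Proposition \ref{prop-rep} and Lemma \ref{lem-sqrt} then give
\begin{align}
J_T(R)-J_T(R^*)&\le C+C\sqrt{(1+\Phi(T))L(T)}-L(T)-c_0D(T)&&\text{for all }R,\label{e:upper}\\
J_T(R)-J_T(R^*)&\ge(\omega\star Z)(T)-L(T)-C&&\text{for tame }R.\label{e:lower}
\end{align}

\subsection{Policies with Finite Loss}

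When $x_0>y^*$, even $R^*$ has a positive loss. To separate this unavoidable part, let $U_+(x)=\bar\phi(x\vee y^*)-\phi(y^*)$ and $\ell_0=\ell-BU_+$. The function $\ell_0$ is the integral in \eqref{e:ell} restricted to $(a,y^*)$. It is therefore nonnegative, and it vanishes exactly when $w=w^*$ and $y\ge y^*$. Since $\phi'(y^*)=0$ and $AU_+=\rho\one_{(y^*,b)}-q_\phi$, formula \eqref{e:dynkin} gives
\begin{equation}\label{e:L0}
\begin{split}
L_0(T)&:=\EE\int_0^T\rho(X)\one_{\{X>y^*\}}\,dt+\EE\sum_{\tau_k\le T}\ell_0(w_k,y_k)\\
&\phantom{:}=L(T)-U_+(x_0)+\EE[U_+(X(T))].
\end{split}
\end{equation}

A nonstationary policy might try to time its cycles so that $\EE[U(X(T))]$ is small at selected horizons. The next lemma, proved in Appendix \ref{appen}, shows that this cannot be done with a finite total loss.

\begin{lem}\label{lem-ergodic}
If $L(\infty)+D(\infty)<\infty$, then the law of $X(T)$ converges weakly to $\nu^*$ as $T\to\infty$.
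\end{lem}

\section{Regret and Overtaking Optimality}\label{sect-proof}

\subsection{The Order of the Regret}

The lower bound uses policies with a moving reset level. Given a Borel function $\mathsf w$ of time with $|\mathsf w-w^*|\le\delta$, let $R^{\mathsf w}$ intervene when the state reaches or initially exceeds $y^*$, and let an intervention at time $t$ reset the state to $\mathsf w(t)$. Like a $(w,y)$-policy, it is constructed by concatenating copies of $X_0$. It is tame.

\begin{lem}\label{lem-gain}
Let $a$ be natural. There is an $\e>0$, with $\e\sup|\omega|\le\delta$, having the following property. If $0\le T_0\le T$ and $\mathsf w(t)=w^*-\e\,\omega(T-t)$ for $T_0<t\le T$, then
\[
J_T(R^{\mathsf w})-J_T(R^*)\ge c_0\Phi(T)-C(1+T_0).
\]
\end{lem}

\begin{proof}
The number $1/\kappa$ is the $dS$-average of $M[a,\cdot\,]$ over $(w^*,y^*)$. Hence $\chi'(w^*)=s(w^*)(1-\kappa M[a,w^*])>0$. Recall that $\chi(y^*)=\chi(w^*)$. For $|u|\le\sup|\omega|$ and all small $\e$, \eqref{e:ell-near} gives
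\[
u\,B\chi(w^*-\e u,y^*)-\ell(w^*-\e u,y^*)\ge\big(\tfrac12\chi'(w^*)\e-C\e^2\big)u^2 .
\]
Fix $\e$ so that the coefficient of $u^2$ is positive. As $N(T_0)\le C(1+T_0)$,
\begin{equation}\label{e:gain}
\begin{split}
(\omega\star Z)(T)-L(T)&=\EE\sum_{\tau_k\le T}\big[\omega(T-\tau_k)B\chi(w_k,y_k)-\ell(w_k,y_k)\big]\\
&\ge c_0\int_{[0,T]}\omega(T-t)^2\,dN(t)-C(1+T_0).
\end{split}
\end{equation}

It remains to bound $dN$ from below. Decompose according to the last intervention in $[0,t]$, and use $N(\Delta)\le C$ on unit intervals. The probability of no intervention in $(t,t+t_1]$ is then at most
\[
\PP_{x_0}(H_{y^*}>t_1)+C\sum_{j\ge0}\PP_{w^*-\delta}(H_{y^*}>t_1+j).
\]
The passage times have finite means, so this is at most $1/2$ for some $t_1$ that depends on neither $t$ nor $\mathsf w$. Thus $N((t,t+t_1])\ge1/2$ for all $t\ge0$. Comparison with lower Riemann sums shows that the integral in \eqref{e:gain} is at least $(2t_1)^{-1}\int_0^T\omega^2\,dt-C$. Now apply \eqref{e:omega-Phi} and \eqref{e:lower}.
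\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}(i)]
Maximizing the right side of \eqref{e:upper} over the value of $L(T)$ gives the upper bound. At an entrance point $\Phi$ is bounded, and the lower bound is trivial. At a natural point it follows from Lemma \ref{lem-gain} with $T_0=0$ and Lemma \ref{lem-tame}.
\end{proof}

\subsection{Existence and Uniqueness of an Overtaking Optimal Policy}

\begin{proof}[Proof of Theorem \ref{thm-main}(ii)]
Here $\Phi$ is bounded. If $L(\infty)+D(\infty)=\infty$, then \eqref{e:upper} shows that $J_T(R)-J_T(R^*)\to-\infty$.

Suppose instead that $L(\infty)+D(\infty)<\infty$. Lemma \ref{lem-ergodic} applies to both $R$ and $R^*$, and we examine the terms of \eqref{e:rep} for each of them. The function $\EE[\chi(X(t))]$ is bounded and convergent, while $d\omega$ is a finite signed measure of total mass $0$. The integral against $d\omega$ therefore tends to $0$. So does $\omega\star Z$, by Lemma \ref{lem-sqrt}. Because $U$ is continuous and bounded below, $\liminf_T\EE[U(X(T))]\ge\lan U,\nu^*\ran$; under $R^*$ the limit exists and equals $\lan U,\nu^*\ran$. Finally, $\lan U_+,\nu^*\ran=0$, so \eqref{e:L0} gives $L(\infty)=U_+(x_0)+L_0(\infty)$. For $R^*$ we have $L_0=0$, and \eqref{e:rep} is an equality. It follows that
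\[
\limsup_{T\to\infty}\,[J_T(R)-J_T(R^*)]\le-L_0(\infty).
\]

If $L_0(\infty)=0$, then Lemma \ref{lem-phi} and right-continuity imply that $X(t)\le y^*$ for all $t\ge0$, almost surely. Moreover, every intervention has $y_k\ge y^*$ and $w_k=w^*$. A diffusion started at $y^*$ exceeds that level immediately, so an intervention must occur as soon as $y^*$ is reached. Hence $R=R^*$.
\end{proof}

\subsection{Nonexistence}

\begin{proof}[Proof of Theorem \ref{thm-main}(iii)]
Here $a$ is natural and $\Phi(\infty)=\infty$. We distinguish two cases according to the loss of $R'$. In both, the competitor is tame and so belongs to $\AImp$.

\smallskip
\noindent\textbf{(a)} \emph{Suppose that $L(\infty)<\infty$ under $R'$.} By \eqref{e:upper}, $J_T(R')-J_T(R^*)\le C_{R'}\sqrt{1+\Phi(T)}$. Let $T_0=0$, and choose $T_n\ge T_{n-1}+1$ with $\Phi(T_n)\ge n(1+T_{n-1})$. Set $\mathsf w(0)=w^*$ and $\mathsf w(t)=w^*-\e\,\omega(T_n-t)$ on $(T_{n-1},T_n]$. Lemma \ref{lem-gain} gives
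\[
J_{T_n}(R^{\mathsf w})-J_{T_n}(R')\ge(c_0-C/n)\Phi(T_n)-C_{R'}\sqrt{1+\Phi(T_n)}\longrightarrow\infty .
\]

\noindent\textbf{(b)} \emph{Suppose that $L(\infty)=\infty$ under $R'$.} We average over the horizon. For $\lambda>0$, write $\wdh f(\lambda)=\lambda\int_0^\infty e^{-\lambda T}f(T)\,dT$. This transform turns $\star$ into multiplication, and $\wdh\eta(\lambda)$ and $\wdh\eta_\rho(\lambda)$ tend to $0$ as $\lambda\downarrow0$. For small $\lambda$, define
\[
\alpha=\alpha(\lambda)=\max_{\cN_\delta}\ \frac{\wdh\eta_\rho\,BS-\ell}{B\xi-\wdh\eta\,BS},\qquad\wdt\alpha=\wdh\eta_\rho+\alpha\wdh\eta,
\]
and let $(w^\lambda,y^\lambda)\in\cN_\delta$ be a maximizer. Both $\alpha$ and $\wdt\alpha$ are nonnegative and tend to $0$ with $\lambda$. Put
\[
\ell^\lambda=\ell+\alpha B\bar\xi-\wdt\alpha B\bar S,\qquad q^\lambda=q_\phi+\alpha q_\xi-\wdt\alpha q_S .
\]
By the definition of $\alpha$, we have $\ell^\lambda\ge0$ on $\cN_\delta$ and $\ell^\lambda(w^\lambda,y^\lambda)=0$. For small $\lambda$, \eqref{e:ell-far} and \eqref{e:q} show that $0\le\ell^\lambda\le C$ on all of $\cR$ and that $q^\lambda\ge0$. For any policy $R$, let
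\[
\cL(\lambda;R):=\wdh L+\alpha\wdh N_\xi-\wdt\alpha\wdh N_S=\EE\int_0^\infty e^{-\lambda t}q^\lambda(X)\,dt+\EE\sum_ke^{-\lambda\tau_k}\ell^\lambda(w_k,y_k).
\]
The transforms $\wdh\Lambda$, $\wdh N_\xi$ and $\wdh N_S$ are finite by \eqref{e:window2}. Lemma \ref{lem-three} gives
\[
\wdh J\le F^*/\lambda+\wdh\eta_\rho\wdh\Lambda-\wdh L+C,\qquad0\le1/\lambda+\wdh\eta\,\wdh\Lambda-\wdh N_\xi+C,\qquad|\wdh\Lambda-\wdh N_S|\le C .
\]
For tame policies, the first two inequalities also hold in reverse, with $-C$ in place of $C$. Add $\alpha$ times the second inequality to the first, and then use the third. We find that $\wdh J+\cL-(F^*+\alpha)/\lambda$ is at most $C$ for every policy and at least $-C$ for every tame policy. Hence, for tame $R$,
\begin{equation}\label{e:abel}
\wdh J(\lambda;R)-\wdh J(\lambda;R')\ge\cL(\lambda;R')-\cL(\lambda;R)-C .
\end{equation}

As $\lambda\downarrow0$, we have $\ell^\lambda\to\ell$ and $q^\lambda\to q_\phi$, so $\cL(\lambda;R')\to\infty$ by Fatou's lemma. Starting from $T_0=0$, choose inductively a small $\lambda_n\le1$ with $\cL(\lambda_n;R')\ge n(1+T_{n-1})$, and then $T_n\ge T_{n-1}+1$ with $e^{-\lambda_nT_n}\le\lambda_n$. Define a tame policy $R$ as follows. It first intervenes when the state reaches or initially exceeds $y^*$. An intervention during $[T_{n-1},T_n)$ resets the state to $w^{\lambda_n}$, and the next one takes place on reaching $y^{\lambda_n}$. All interventions in $[T_{n-1},T_n)$, except possibly the first, have $\ell^{\lambda_n}=0$. Since $N(\Delta)\le C$ on unit intervals,
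\[
\cL(\lambda_n;R)\le C(1+T_{n-1})+Ce^{-\lambda_nT_n}/\lambda_n\le C(1+T_{n-1}).
\]
The right side of \eqref{e:abel} thus tends to $\infty$ along $\lambda_n$. Consequently $J_T(R)-J_T(R')$ is not bounded above. It is bounded on bounded intervals, so its upper limit is $\infty$.
\end{proof}

\subsection{The Probabilistic Cell Problem}

\begin{proof}[Proof of Theorem \ref{thm-main}(iv)]
Under $R^*$, we have $L=U_+(x_0)$ and $(\omega\star Z)(T)=Z(0)\omega(T)\to0$. Also $U(x_0)-U_+(x_0)=\wdt G(x_0)$. Proposition \ref{prop-rep} and Lemma \ref{lem-ergodic} therefore give, whether or not $\cM_3$ is finite,
\begin{equation}\label{e:Jstar}
J_T(R^*)-F^*T=\wdt G(x_0)-\lan U,\nu^*\ran+\kappa\int_0^T\omega\,dt+o(1).
\end{equation}

Let $\cM_2<\infty$. At an entrance point, $\omega=0$ and $U=\wdt G$ on $[a,y^*]$. At a natural point, $\eta_\rho$ is integrable by Lemma \ref{lem-tail}, and $\int_0^\infty\omega\,dt=\Gamma(\infty)\int_0^\infty\eta_\rho\,dt$ with $\Gamma(\infty)=1$. Fubini's theorem and \eqref{e:phi} give
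\[
\int_0^\infty\eta_\rho\,dt=\int_a^z\rho\,[\xi(z)-\xi]\,dM=\int_a^zM[a,x]\,\phi'(x)\,dx=\int_a^z[\phi(z)-\phi]\,dM .
\]
Since $d\nu^*=\kappa\,dM$ on $(a,z)$, it follows that $\kappa\int_0^\infty\omega\,dt=\lan U-\wdt G,\nu^*\ran$. In both cases, \eqref{e:Jstar} converges to the finite number $\wdt G(x_0)-\lan\wdt G,\nu^*\ran$. As $\cM_3<\infty$, part (ii) shows that no policy does better.

Let $\cM_2=\infty$. By \eqref{e:omega-Lj} and Lemma \ref{lem-tail}, $\int_0^T\omega\,dt\ge\frac23\int_0^T\eta_\rho\,dt\to\infty$. Hence $V(x_0)=\infty$ for $\lambda\le F^*$. On the other hand, \eqref{e:Jstar} and part (i) give $\sup_RJ_T(R)=F^*T+o(T)$, so $V(x_0)=-\infty$ for $\lambda>F^*$.
\end{proof}

\section{Examples}\label{sect-ex}

Every alternative in Theorem \ref{thm-main} occurs within a single family of growth models. On $\I=(0,1)$, with $x_0=1/2$ and $\theta>1$, let
\[
\mu(x)=\theta x^2(1-x),\qquad\sigma^2(x)=x^3(1-x)^2,\qquad c(x)=x^2 .
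\]
Then $s(x)=x^{-2\theta}(1-x)^{2\theta}$ and $m(x)=2x^{2\theta-3}(1-x)^{-2\theta-2}$. Near $0$ we have $M[0,x]\asymp x^{2\theta-2}$ and $\xi'(x)\asymp x^{-2}$. Near $1$ we have $\xi'(x)\asymp(1-x)^{-1}$, and $M[0,1]=\infty$. Thus both boundaries are natural, $0$ is non-attracting, and Condition \ref{cnd-diff} holds. Since $r'(x)=x\,[2(\gamma+p\theta)-3p\theta x]$, Condition \ref{cnd-rew}(b) holds for $\gamma<p\theta/2$. If $K<p$, some pair has $p(y-w)>K$, and Condition \ref{cnd-rew}(c) holds for all small $\gamma$.

The integrands of $\cM_2$ and $\cM_3$ are of orders $x^{2\theta-4}$ and $x^{4\theta-6}$, and $-\xi(x)\asymp1/x$ near $0$. For such $K$ and $\gamma$, Theorem \ref{thm-main} gives the following table.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c||c|c|c|}
\hline
$\theta$ & Regret of $R^*$ & Overtaking optimal policy & Cell problem\\ \hline\hline
$\theta>3/2$ & bounded & $R^*$ only & finite value\\ \hline
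$5/4<\theta\le3/2$ & bounded & $R^*$ only & no finite value\\ \hline
$\theta=5/4$ & $\asymp\log T$ & none & no finite value\\ \hline
$1<\theta<5/4$ & $\asymp T^{5-4\theta}$ & none & no finite value\\ \hline
\end{tabular}
\end{center}

For comparison, take the logistic dynamics $\mu(x)=\mu_0x(1-x)$ and $\sigma(x)=\sigma_0x(1-x)$, with $\vartheta=2\mu_0/\sigma_0^2>1$. Near $0$ we have $s(x)\asymp x^{-\vartheta}$ and $M[0,x]\asymp x^{\vartheta-1}$. Hence $\cM_1=\infty$, and Proposition 4.9 of [HSZ] does not apply. However, $\cM_2<\infty$. For any reward satisfying Condition \ref{cnd-rew}, the policy $R^*$ is therefore overtaking optimal in $\A$ and solves the cell problem there.

\section{Conclusions and Remarks}\label{sect-concl}

Under Conditions \ref{cnd-diff} and \ref{cnd-rew}, the integrals $\cM_1$, $\cM_2$ and $\cM_3$ decide, in turn, whether the left boundary is an entrance point, whether the cell problem has a finite value, and whether an overtaking optimal policy exists. None of the tests involves the price, the fixed cost or the running reward. The examples show that the $o(T)$ guarantee of long-term average optimality cannot in general be replaced by $O(T^{1-\e})$ for any $\e>0$.

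We have not identified the leading constant of the regret, and we have not treated the singular control problem of [HSZ]. The proofs also rely on the unimodality of $r$, which makes the optimal pair unique and nondegenerate. The analysis does not cover models with several optimal pairs.

\appendix
\section{Technical Proofs}\label{appen}

\subsection{Proofs of Section \ref{sect-occ}}

For $\lambda>0$ and $x\le v$, let $\psi(x)=\EE_x[e^{-\lambda H_v}]$. Let $\varphi$ solve $A\varphi=\lambda\varphi$ with $\varphi(v)=0$ and $\varphi'(v)=-s(v)$. We use two standard facts (Borodin and Salminen, 2002, II.10--11). First, since $a$ is natural or an entrance point, $\psi'(x)=\lambda s(x)\int_a^x\psi\,dM$. Second, the resolvent of $X_0$ killed at $H_v$ has the kernel $\psi(x\wedge x')\varphi(x\vee x')$ with respect to $M$; the Wronskian equals $1$, as is seen at $v$.

\begin{proof}[Proof of Lemma \ref{lem-occ}]
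Let $u=\int_0^\infty e^{-\lambda t}Q^v_tf\,dt$. This is a nonincreasing test function. It vanishes on $[v,b)$ and satisfies $Au=\lambda u-f$ on $(a,v)$. The form of the kernel gives $-u'(v-)/s(v)=\int_a^vf\psi\,dM$. Apply the argument for \eqref{e:dynkin} to $e^{-\lambda t}u(X(t))$ and let $T\to\infty$. By monotone convergence,
\begin{align*}
\EE\int_0^\infty e^{-\lambda t}f(X)\one_{\{X<v\}}\,dt=u(x_0)&+\int_a^vf\psi\,dM\int_0^\infty e^{-\lambda t}\,d\Lambda_v(t)\\
&+\EE\sum_ke^{-\lambda\tau_k}[u(w_k)-u(y_k)].
\end{align*}
Now $\int_a^vf\psi\,dM$ is the Laplace--Stieltjes transform of the nondecreasing function $\eta^v_f(0)-\eta^v_f(t)$, and the last term is that of $D^v_f$. The two sides of the asserted identity are thus nondecreasing, right-continuous functions of $T$ with the same finite transform for every $\lambda>0$. Hence they coincide.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-tail}]
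For $x<z$, let $e(x)=\xi(z)-\xi(x)=\EE_x[H_z]$. Fubini's theorem gives $\int_0^\infty\eta\,dt=\int_a^ze\,dM=\int_a^zM[a,x]^2\,dS(x)$.

Let $\mathfrak m(t)=M\{x<z:e(x)>t\}$. Then
\[
\int_0^T\eta\,dt=\int_a^z\EE_x[H_z\wedge T]\,dM(x)\le\int_a^z(e\wedge T)\,dM=\int_0^T\mathfrak m\,dt .
\]
For a reverse bound, take $v=z$ and $\lambda=1/T$, and put $\varrho=\int_a^z(1-\psi)\,dM$. Since $1-\exp(-t/T)\le(t\wedge T)/T$, we have $T\varrho\le\int_0^T\eta\,dt$. If $M[a,x]\ge2\varrho$, then on $[x,z]$,
\[
\psi'\ge\lambda s\,(M[a,\cdot\,]-\varrho)\ge\lambda\xi'/2,
\]
and so $e(x)\le2T(1-\psi(x))$. The remaining points $x<z$ have $M$-measure at most $2\varrho$. Therefore
\[
\int_0^T\mathfrak m\,dt=\int_a^z(e\wedge T)\,dM\le4T\varrho\le4\int_0^T\eta\,dt .
\]

If $\int_0^tf_1\le\int_0^tf_2$ for all $t$, an integration by parts shows that $\int_0^Tf_1f\le\int_0^Tf_2f$ for every nonnegative nonincreasing $f$ (Hardy's lemma). Using this with $f=\eta$ and with $f=\mathfrak m$ yields
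\[
\frac1{16}\int_0^T\mathfrak m^2\,dt\le\int_0^T\eta^2\,dt\le\int_0^T\mathfrak m^2\,dt .
\]
By \eqref{e:Phi}, the last integral equals $\Phi(T-\xi(z))-\Phi(-\xi(z))$. Since $\Phi$ is Lipschitz, this differs from $\Phi(T)$ by a bounded amount.
\end{proof}

\subsection{Proof of Lemma \ref{lem-ergodic}}

We use the Wiener--Pitt theorem (Rudin, 1991, Theorem 9.7) in the following form. Let $u\in L^1(\mathbb R)$ have a Fourier transform without real zeros, and let $n$ be bounded and uniformly continuous. If the ordinary convolution $(u*n)(T)$ tends to $l\int u$ as $T\to\infty$, then $n(T)\to l$.

\begin{proof}
\textbf{(i)} \emph{Consequences of finite loss.} By \eqref{e:ell-far}, for each $\e\le\delta$ the expected total number of interventions outside $\cN_\e$ is finite. With \eqref{e:window}, this gives $N(\Delta)\le C_R$ on unit intervals. By \eqref{e:L0} and Lemma \ref{lem-phi}, $\EE\int_0^\infty\one_{\{X\ge y^*\}}\,dt<\infty$; the process spends no time at any single level.

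Take a test function $f_\e$ that vanishes outside $[y^*,y^*+\delta]$, with $|f_\e|\le\e$ and $f_\e'(y^*+)=s(y^*)$. Formula \eqref{e:dynkin} gives
\[
\Lambda_{y^*}([T,T+1])\le2\e(1+C_R)+\sup|Af_\e|\ \EE\int_T^{T+1}\one_{\{X>y^*\}}\,dt .
\]
Since $\e$ is arbitrary, $\Lambda_{y^*}([T,T+1])\to0$.

\smallskip
\noindent\textbf{(ii)} \emph{An approximate renewal equation.} Let $f\in C^2$ be nonnegative and nonincreasing, with $f'$ compactly supported in $\I$; constants are allowed. Write $Q_t=Q_t^{y^*}$ and $u_f(t)=Q_tf(w^*)$. We claim that
\begin{equation}\label{e:approx}
\int_T^{T+1}\big|\EE[f(X(t))]-(u_f\star N)(t)\big|\,dt\longrightarrow0 .
\end{equation}
By Lemma \ref{lem-occ} with $v=y^*$, the signed measure $(\EE[f(X(t))]-(u_f\star N)(t))\,dt$ is a sum of four terms. Two of them, $\EE[f(X(t));X(t)\ge y^*]\,dt$ and $Q_tf(x_0)\,dt$, are finite measures. The third is the convolution of $d\Lambda_{y^*}$ with a finite measure. By (i), the mass of each of these three on $[T,T+1]$ tends to $0$. The fourth term has density
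\[
\EE\sum_{\tau_k\le t}\big[Q_{t-\tau_k}f(w_k)-Q_{t-\tau_k}f(y_k)-Q_{t-\tau_k}f(w^*)\big].
\]
For $x<x'$, monotonicity and the strong Markov property give
\begin{equation}\label{e:Q-L1}
\int_0^\infty|Q_tf(x)-Q_tf(x')|\,dt\le\sup|f|\,\big[\xi(x'\wedge y^*)-\xi(x\wedge y^*)\big].
\end{equation}
The function $\xi$ is bounded on $[z,y^*]$, and $\EE\sum_k[\xi(y_k\wedge z)-\xi(w_k\wedge z)]=D(\infty)<\infty$. The interventions outside $\cN_\e$ therefore contribute a measure of finite total variation. For an intervention in $\cN_\e$, the bracket is at most $e_\e(t-\tau_k)$ in absolute value, where
\[
e_\e(t)=Q_tf((w^*-\e)\vee a)-Q_tf(w^*+\e)+Q_tf(y^*-\e).
\]
These interventions contribute at most $C_R\int_0^\infty e_\e\,dt$ on $[T,T+1]$. By \eqref{e:Q-L1}, this bound tends to $0$ with $\e$. This proves \eqref{e:approx}.

\smallskip
\noindent\textbf{(iii)} \emph{The Tauberian step.} Let $\beta$ be continuous with compact support in $\mathbb R$. The function $n(t)=\int\beta(t-t')\,dN(t')$ is bounded and uniformly continuous. By \eqref{e:approx},
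\begin{equation}\label{e:smooth}
(u_f*n)(T)-\int_0^\infty\beta(T-t)\,\EE[f(X(t))]\,dt\longrightarrow0 .
\end{equation}
For $f=1$ we have $u_1(t)=\PP_{w^*}(H_{y^*}>t)$. Its Fourier transform equals $B\xi(w^*,y^*)$ at $0$, and $(\EE_{w^*}[e^{i\upsilon H_{y^*}}]-1)/(i\upsilon)$ at $\upsilon\ne0$. It has no zeros, because passage times of a regular diffusion have no atoms (It\^o and McKean, 1974, Section 4.11). The Wiener--Pitt theorem now gives
\[
n(T)\longrightarrow\frac{1}{B\xi(w^*,y^*)}\int\beta .
\]
In particular, $\limsup_TN([T,T+\e])\le C\e$. Moreover, $\int u_f=B\xi(w^*,y^*)\lan f,\nu^*\ran$. Dominated convergence in \eqref{e:smooth} then yields
\begin{equation}\label{e:avg}
\int_0^\infty\beta(T-t)\,\EE[f(X(t))]\,dt\longrightarrow\lan f,\nu^*\ran\int\beta .
\end{equation}

By \eqref{e:dynkin} and the bound on $N([T,T+\e])$, there is a constant $C_f$ with
\[
\limsup_{T\to\infty}\ \sup_{0\le t\le\e}\big|\EE[f(X(T+t))]-\EE[f(X(T))]\big|\le C_f\,\e .
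\]
In \eqref{e:avg}, take for $\beta$ a probability density supported in $[-\e,0]$, and let $\e\downarrow0$. We obtain $\EE[f(X(T))]\to\lan f,\nu^*\ran$. Such functions $f$ approximate the indicator of $\{x\le v\}$ from above and below for every $v\in\I$. Hence the distribution functions of $X(T)$ converge to that of $\nu^*$.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Borodin, A.N. and Salminen, P. (2002). \emph{Handbook of Brownian Motion: Facts and Formulae}, 2nd ed. Birkh\"auser.
\item Christensen, S. and Sohr, T. (2020). A solution technique for L\'evy driven long term average impulse control problems. \emph{Stochastic Process. Appl.} 130, 7303--7337.
\item Doney, R. (2019). The remainder in the renewal theorem. arXiv:1909.11458.
\item Gale, D. (1967). On optimal development in a multi-sector economy. \emph{Rev. Econom. Stud.} 34, 1--18.
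\item Helmes, K.L., Stockbridge, R.H. and Zhu, C. (2026). Long-term average impulse and singular control of a growth model with two revenue sources. arXiv:2601.09646.
\item It\^o, K. and McKean, H.P. (1974). \emph{Diffusion Processes and Their Sample Paths}. Springer.
\item Jack, A. and Zervos, M. (2006). Impulse control of one-dimensional It\^o diffusions with an expected and a pathwise ergodic criterion. \emph{Appl. Math. Optim.} 54, 71--93.
\item Jasso-Fuentes, H. and Hern\'andez-Lerma, O. (2008). Characterizations of overtaking optimality for controlled diffusion processes. \emph{Appl. Math. Optim.} 57, 349--369.
\item Kac, I.S. and Krein, M.G. (1974). On the spectral functions of the string. \emph{Amer. Math. Soc. Transl. Ser. 2} 103, 19--102.
\item Leizarowitz, A. (1988). Controlled diffusion processes on infinite horizon with the overtaking criterion. \emph{Appl. Math. Optim.} 17, 61--78.
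\item Leizarowitz, A. (1996). Overtaking and almost-sure optimality for infinite horizon Markov decision processes. \emph{Math. Oper. Res.} 21, 158--181.
\item Liang, G., Liu, Z. and Zervos, M. (2025). Singular stochastic control problems motivated by the optimal sustainable exploitation of an ecosystem. \emph{SIAM J. Control Optim.} 63, 2029--2052.
\item Nowak, A.S. and Vega-Amaya, O. (1999). A counterexample on overtaking optimality. \emph{Math. Methods Oper. Res.} 49, 435--439.
\item Palczewski, J. and Stettner, \L. (2017). Impulse control maximizing average cost per unit time: a nonuniformly ergodic case. \emph{SIAM J. Control Optim.} 55, 936--960.
\item Rudin, W. (1991). \emph{Functional Analysis}, 2nd ed. McGraw-Hill.
\item Saarinen, H. (2026). Barrier strategies in discounted and ergodic singular control problems. arXiv:2612.36739.
\item von Weizs\"acker, C.C. (1965). Existence of optimal programs of accumulation for an infinite time horizon. \emph{Rev. Econom. Stud.} 32, 85--104.
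\end{list}

\end{document}
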